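# The Nearest Correlation Matrix to a Random Matrix Has Rank of Order $n^{7/10}$, and the Exact Rate at Which the Linearized Generalized ADMM Finds It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-block linearized generalized alternating direction method of multipliers (L-GADMM) of He, Zhang and Li was tested by calibrating a random symmetric $n\times n$ matrix. We determine what this computation produces, and how fast, as $n\to\infty$. For a class of entry distributions that includes the uniform, triangular and Gaussian ones, the calibrated matrix has rank asymptotic to an explicit constant times $n^{7/10}$. We also find the smallest eigenvalue of the dual Hessian to leading order. This gives the convergence factor of the L-GADMM from balanced starting points, with its exact constant. At a fixed penalty the factor is $1-\Theta(n^{-1/2})$. An explicit penalty of order $n^{1/4}$ improves it to $1-\Theta(n^{-1/4})$, and this gap is optimal up to a factor $\sqrt2$.

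## 1. Introduction

Our starting point is the separable convex program
$$\min\Big\{\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ \sum_{i=1}^m\mathcal A_ix_i=0,\ x_i\in\mathcal X_i\Big\}.\tag{1}$$
For $m=2$, Eckstein and Bertsekas [2] added a relaxation factor $\gamma\in(0,2)$ to the ADMM, and Fang et al. [3] added proximal terms to the relaxed method. He, Zhang and Li [1] extended the result to $m$ blocks. With penalty $\rho>0$, their L-GADMM reads
$$\begin{cases}
x_j^{k+1}=\operatorname{argmin}_{\mathcal X_j}\big\{\vartheta_j(x_j)+\frac\rho2\|\mathcal A_jx_j+\sum_{i\ne j}\mathcal A_ix_i^k-\Lambda^k/\rho\|^2+\frac12\|x_j-x_j^k\|_{P_j}^2\big\},\quad j<m,\\
v^k=\gamma\sum_{i<m}\mathcal A_ix_i^{k+1}-(1-\gamma)\mathcal A_mx_m^k,\\
x_m^{k+1}=\operatorname{argmin}_{\mathcal X_m}\big\{\vartheta_m(x_m)+\frac\rho2\|v^k+\mathcal A_mx_m-\Lambda^k/\rho\|^2+\frac12\|x_m-x_m^k\|_{P_m}^2\big\},\\
\Lambda^{k+1}=\Lambda^k-\rho(v^k+\mathcal A_mx_m^{k+1}).
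\end{cases}\tag{2}$$
They apply it to the calibration problem
$$\min\big\{\tfrac12\|X-C\|_F^2\ \big|\ X\succeq0,\ |X_{ij}|\le b\text{ for all }i,j\big\},\tag{3}$$
where $C$ is random. To put (3) in the form (1), they use three copies $X_1,X_2,X_3$, each with objective $\frac12\|X_i-C\|_F^2$. The first two are positive semidefinite, the third satisfies the entrywise bounds, and the linear constraints are
$$X_1-X_2=0,\qquad X_1-X_3=0,\qquad X_2-X_3=0.\tag{4}$$

We ask what the solution of (3) looks like for large $n$, and how its structure determines the speed of (2). The bound $b>0$ is fixed, and we make the following assumption throughout.

**Assumption.** The entries $C_{ij}=C_{ji}$, $i<j$, are independent and have a common law that does not depend on $n$. This law has mean zero, variance $\sigma^2$ and a density, and it is the image of a standard Gaussian vector under a Lipschitz map. The diagonal is arbitrary subject to $|C_{ii}|\le\sigma\sqrt n$.

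A uniform variable is a Lipschitz function of a Gaussian one. The assumption therefore covers the data of [1], where $C_{ij}$ is a centered sum of two uniform variables, $\sigma^2=1/6$ and $b=0.1$.

For the nearest correlation matrix problem with $C_{ii}\ge1$, Higham [4] showed that the nullity of the solution is at least the number of nonpositive eigenvalues of $C$. For random data with unit diagonal, this bounds the rank by about $n/2$. Qi and Sun [5] proved that the generalized dual Hessians are positive definite at the solution. Hansen [6] studies the geometry of correlation matrices in high dimensions. For a *linear* Gaussian objective over correlation matrices, Hastings [7] predicted rank of order $n^{2/5}$, and the recent preprint [8] gives the precise asymptotics. On the algorithmic side, local linear convergence for semidefinite programs under strict complementarity is proved in [9, 10], with rates that depend on the instance. We know of no earlier determination of the rank or the convergence factor for the random problem (3).

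**Our contribution:**

- We prove that the solution of (3) has rank $(1+o(1))\frac{2}{3\pi}\big(\frac{15\pi b}{4\sigma}\big)^{3/5}n^{7/10}$, and we find its limiting spectrum. For $b=1$ it is the nearest correlation matrix to $C$ (Theorem 3.1).
- We prove that the smallest eigenvalue of the dual Hessian is $(2+o(1))\,b/(\sigma\sqrt n)$ (Theorem 4.1).
- For starting points that treat $X_1$ and $X_2$ alike, we prove that the convergence factor of (2) is $1-(1+o(1))\frac{4\gamma\rho b}{3\sigma\sqrt n}$ for penalties up to an explicit $\rho_*\asymp n^{1/4}$. No larger penalty improves the gap by more than a factor $\sqrt2+o(1)$ (Theorem 4.2).

Section 2 collects the tools. Section 3 treats the rank and Section 4 the convergence factor. Section 5 compares the results with the experiments in [1], and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_+$ for the positive part of a symmetric matrix, and $A\circ B$ for the entrywise product. The diagonal of $A$ is the vector $\operatorname{diag}A$, and $\operatorname{Diag}h$ is the diagonal matrix with diagonal $h$. Positive constants $c,K$ do not depend on $n$ or $\rho$ and may change from line to line.

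An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. A random quantity is $o(1)$ if, for every fixed $\eta>0$, its modulus is at most $\eta$ w.h.p. We always take $n$ large.

Let $H$ be $C/(\sigma\sqrt n)$ with its diagonal replaced by zero, and set
$$\tau=\frac{b}{\sigma\sqrt n},\qquad \varepsilon=\Big(\frac{15\pi\tau}{4}\Big)^{2/5}\asymp n^{-1/5}.\tag{5}$$
Let $Z$ be the projection of $H$ onto $\{Z\succeq0:\operatorname{diag}Z=\tau\mathbf 1\}$. Since $\tau I$ is a Slater point, $Z$ is characterized by the existence of $S$ and $y$ with
$$Z-S=M:=H-\operatorname{Diag}y,\qquad Z,S\succeq0,\qquad SZ=0,\qquad \operatorname{diag}Z=\tau\mathbf 1.\tag{6}$$
Thus $Z=M_+$. Multiplying the first equation by $Z$ gives
$$\tau y=\operatorname{diag}\big((H-Z)Z\big).\tag{7}$$
Hence $(Z,S,y)$ is unique, and it is equivariant under simultaneous permutations of the rows and columns of $H$. The law of $H$ is invariant under these permutations. We denote by $\Pi$ the orthogonal projector onto the range of $Z$, and by $R=Z/\tau$ the associated correlation matrix.

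**Lemma 2.1** (I) If $\|H\|\le3$, then $\|Z\|\le4$ and $\operatorname{tr}S\le4n$. (II) Almost surely, $M$ is nonsingular.

*Proof.* (I) We have $S_{ii}=\tau+y_i\ge0$, so $y_i\ge-1$ and $M\preceq4I$. By (7), $\sum_iy_i\le\langle H,Z\rangle/\tau\le3n$.

(II) We count dimensions, as in [11]. The matrices $Z\succeq0$ of rank $r$ with diagonal $\tau\mathbf 1$ form a set of dimension $n(r-1)-r(r-1)/2$. Given $Z$, the matrices $S\succeq0$ supported on $\ker Z$ form a set of dimension $(n-r)(n-r+1)/2$. These dimensions add up to $n(n-1)/2$. If $M$ is singular, then $S$ is singular on $\ker Z$, which lowers the dimension. Since $H$ is the off-diagonal part of $Z-S$, such $H$ form a semialgebraic set of Lebesgue measure zero. $\square$

Let $\nu(dx)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx$, and define $\xi_k$ by $n\nu([\xi_k,2])=k-\frac12$. For $\kappa\in(0,1]$ put
$$G_\kappa=((2+\kappa)I-H)^{-1},\qquad m_\kappa=\int\frac{\nu(dx)}{2+\kappa-x}=1-O(\sqrt\kappa)\le1 .$$
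Eigenvalues are listed in decreasing order.

**Lemma 2.2** W.h.p. $\max_k|\lambda_k(H)-\xi_k|\le n^{-1/2}$. For each deterministic $\kappa\in[n^{-1/4},1]$, w.h.p.
$$\max_{i,j}|(G_\kappa-m_\kappa I)_{ij}|\le n^{-0.49}\kappa^{-1/4}+5n^{-1/2}\kappa^{-2}.\tag{8}$$

*Proof.* Both statements follow from results of Erdős, Yau and Yin [12], which we use in the form given in [13]. The first is a weak form of eigenvalue rigidity [13, Theorem 2.9].

For the second, let $z=2+\kappa+\mathrm i n^{-1/2}$ and let $m(z)$ be the Stieltjes transform of $\nu$. By [13, Theorem 2.6], w.h.p. all entries of $(H-zI)^{-1}-m(z)I$ have modulus at most
$$n^{1/200}\Big(\sqrt{\tfrac{\operatorname{Im}m(z)}{n\operatorname{Im}z}}+\tfrac1{n\operatorname{Im}z}\Big).$$
Since $\operatorname{Im}m(z)\le K\kappa^{-1/2}\operatorname{Im}z$, this gives the first term of (8). By rigidity, $2+\kappa$ is at distance at least $\kappa/2$ from the spectrum. Moving $z$ to the real axis therefore costs at most the second term. $\square$

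**Lemma 2.3** Let $\Xi$ be a measurable set of matrices that contains $H$ w.h.p. Let $F:\Xi\to[-n,n]$ be $L$-Lipschitz for the Frobenius norm. Then, for all $t>0$,
$$\mathbb P\big(H\in\Xi,\ |F(H)-\mathbb E[F1_\Xi]|>t+1/n\big)\le2e^{-cnt^2/L^2}.$$

*Proof.* Extend $F$ to an $L$-Lipschitz function on all matrices and truncate it to $[-n,n]$. The mean of the extension differs from $\mathbb E[F1_\Xi]$ by at most $n\mathbb P(H\notin\Xi)\le1/n$. The matrix $H$ is a $Kn^{-1/2}$-Lipschitz function of a standard Gaussian vector, so the Gaussian concentration inequality applies. $\square$

## 3. The rank of the calibrated matrix

The rank of $Z$ is the number of positive eigenvalues of $H-\operatorname{Diag}y$. The difficulty is that $y$ depends on $H$. We show that all the $y_i$ agree up to about $n^{-1/4}$, which is smaller than the width $\varepsilon$ of the relevant part of the spectrum.

For a second matrix $H'$, primes denote the corresponding objects, and $\Delta Z=Z'-Z$, and so on.

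**Lemma 3.1** Let $H,H'$ be symmetric, with zero diagonal and norm at most $3$. Put $F_i=\sqrt{4+S_{ii}}$. Then
$$\|\Delta Z\|_F\le\|\Delta H\|_F,\qquad|\Delta F_i|\le\sqrt{2/\tau}\,\|\Delta H\|_F,\tag{9}$$
and every matrix $A$ satisfies
$$|\langle\Delta Z,A\rangle|\le\big(\|\Pi A\|_F+\|A\Pi'\|_F\big)\|\Delta H\|_F.\tag{10}$$

*Proof.* Let $N=\Delta H-\Delta Z=\operatorname{Diag}\Delta y-\Delta S$. Since $\operatorname{diag}\Delta Z=0$,
$$\langle N,\Delta Z\rangle=\langle S',Z\rangle+\langle S,Z'\rangle,$$
and both terms are nonnegative. Expanding $\|\Delta H\|_F^2=\|N+\Delta Z\|_F^2$ shows that $\|N\|_F^2$, $\|\Delta Z\|_F^2$ and $\langle S',Z\rangle$ are each at most $\|\Delta H\|_F^2$.

Next, $SZ=0$ gives $(\operatorname{Diag}\Delta y)Z=NZ+S'Z$. We take the $i$th diagonal entry. By Lemma 2.1, $\|Ze_i\|^2\le4\tau$. Moreover,
$$|(S'Z)_{ii}|\le\|S'^{1/2}e_i\|\,\|S'^{1/2}Z^{1/2}\|_F\,\|Z^{1/2}e_i\|=\sqrt{S'_{ii}\,\langle S',Z\rangle\,\tau}.$$
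It follows that
$$\tau|\Delta y_i|\le\sqrt\tau\big(2+\sqrt{S'_{ii}}\big)\|\Delta H\|_F\le\sqrt{2\tau}\,F_i'\,\|\Delta H\|_F .$$
Since $\Delta F_i=\Delta y_i/(F_i+F_i')$, we obtain (9).

Finally, $(I-\Pi)\Delta Z(I-\Pi')=0$. Hence $\Delta Z=\Pi\Delta Z+(I-\Pi)\Delta Z\,\Pi'$, which gives (10). $\square$

**Lemma 3.2** Let $\omega=n^{-1/4}\log n$, and let $\mu_k$ be the eigenvalues of $M$. W.h.p.,
$$\max_i|y_i-(2-\varepsilon)|\le K\omega,\qquad\max_k|\mu_k-(\xi_k-2+\varepsilon)|\le K\omega.\tag{11}$$

*Proof.* Let $\Xi=\{\|H\|\le3\}$. By permutation invariance, $\mathbb E[F_i1_\Xi]$ does not depend on $i$. It is at most $\sqrt8$, because $\sum_iF_i^2\le8n$ on $\Xi$. Apply Lemma 2.3 with $L=\sqrt{2/\tau}\asymp n^{1/4}$ and $t=\omega$. W.h.p. all the $F_i$ lie within $2\omega$ of their common mean. Since $y_i=F_i^2-4-\tau$, there is a deterministic $x$ such that $\max_i|y_i-(2-x)|\le K\omega$ w.h.p.

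Weyl's inequality and Lemma 2.2 now give $\mu_k=\xi_k-2+x+O(\omega)$. To identify $x$, consider the nondecreasing function
$$\psi(s)=\int(\xi-2+s)_+\,\nu(d\xi),\qquad \psi(s)=\frac4{15\pi}s^{5/2}(1+O(s))\quad\text{as }s\downarrow0 .$$
The average $\frac1n\sum_k(\xi_k-2+s)_+$ differs from $\psi(s)$ by at most $4/n$. The identity $\sum_k(\mu_k)_+=\operatorname{tr}Z=n\tau$ therefore yields
$$\psi(x-K\omega)-4/n\le\tau\le\psi(x+K\omega)+4/n .$$
By (5), $x=\varepsilon+O\big(\omega+\varepsilon^2+\varepsilon/(n\tau)\big)=\varepsilon+O(\omega)$. $\square$

**Lemma 3.3** Fix $T\ge0$, and let $\Pi_T$ be the spectral projector of $M$ for $[-T\varepsilon,\infty)$. W.h.p., for all $i$,
$$\big((2\varepsilon I-M)^{-1}\big)_{ii}=1+O(\sqrt\varepsilon),\qquad\Pi_{ii}\le(\Pi_T)_{ii}\le K(T+3)^2\varepsilon^{3/2}.$$

*Proof.* By (11) and $\omega=o(\varepsilon)$, we have $G_{3\varepsilon}\preceq(j\varepsilon I-M)^{-1}\preceq G_{\varepsilon/2}$ for $j=2,3$. By (8), the diagonal entries of the two outer matrices are $1+O(n^{-1/10})=1+O(\sqrt\varepsilon)$. This proves the first claim. The second follows by taking diagonal entries in
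$$(2\varepsilon I-M)^{-1}-(3\varepsilon I-M)^{-1}\succeq\frac{\Pi_T}{(T+3)^2\varepsilon}.\qquad\square$$

**Theorem 3.1** W.h.p. the solution of (3) is $X^*=\sigma\sqrt n\,Z$, and it has the following properties.

(I) Its rank is
$$\operatorname{rank}X^*=\frac2{3\pi}\Big(\frac{15\pi b}{4\sigma}\Big)^{3/5}n^{7/10}\,\big(1+O(n^{-1/20}\log n)\big).$$

(II) Its norm is $(1+o(1))\sigma\sqrt n\,\varepsilon\asymp n^{3/10}$. For $x\in[0,1]$, the fraction of its nonzero eigenvalues that exceed $x\sigma\sqrt n\,\varepsilon$ is $(1-x)^{3/2}+o(1)$.

(III) Its diagonal entries equal $b$, and $\max_{i\ne j}|X^*_{ij}|\le Kn^{-3/20}\log n$.

*Proof.* The matrix $X^*=bR$ is feasible for (3). By (6),
$$C-X^*=\operatorname{Diag}\big(\operatorname{diag}C+\sigma\sqrt n\,y\big)-\sigma\sqrt n\,S.\tag{12}$$
By (11), the first term has positive diagonal, so it is normal to the box at $X^*$. The second term is normal to the semidefinite cone. Thus $X^*$ solves (3).

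We have $\nu([2-s,2])=\frac2{3\pi}s^{3/2}(1+O(s))$. By (11), the number of $\mu_k$ exceeding $x\varepsilon$ is therefore
$$\frac{2}{3\pi}n\varepsilon^{3/2}\big((1-x)^{3/2}+O(\omega/\varepsilon)\big),$$
and $\mu_1=\varepsilon+O(\omega)$. This proves (I) and (II).

For (III), let $\Xi$ be the set of $H$ satisfying (11) and
$$\|H\|\le3,\qquad\operatorname{rank}Z\le Kn^{7/10},\qquad\|R\|\le Kn^{3/10},\qquad\max_i\Pi_{ii}\le Kn^{-3/10}.\tag{13}$$
This set is permutation invariant and contains $H$ w.h.p. Taking $A=e_ie_j^\top$ in (10) shows that $R_{ij}$ is $Kn^{1/2-3/20}$-Lipschitz on $\Xi$. Since $\sum_jR_{ij}^2\le\|R\|$, permutation invariance gives $|\mathbb E[R_{ij}1_\Xi]|\le Kn^{-7/20}$ for $i\ne j$. Lemma 2.3 with $t=n^{-3/20}\log n$ completes the proof. $\square$

*Remark 3.1* By construction, $X^*$ is also the nearest positive semidefinite matrix to $C$ with diagonal $b\mathbf 1$. By (III), adding any fixed positive bound on the moduli of the off-diagonal entries does not change it w.h.p. Theorem 3.1 thus covers the nearest correlation matrix problem both with and without such bounds.

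## 4. The convergence factor of the L-GADMM scheme

### 4.1 The smallest eigenvalue of the dual Hessian

Let $u_k$ be orthonormal eigenvectors of $M$. For $\theta>0$, let $\Omega_\theta$ be the operator on symmetric matrices that multiplies the $(k,l)$ entry in this basis by the symmetric kernel
$$\Omega_\theta(k,l)=\begin{cases}1/\theta,&\mu_k,\mu_l>0,\\ \mu_k/(\theta\mu_k+|\mu_l|),&\mu_k>0>\mu_l,\\0,&\mu_k,\mu_l<0.\end{cases}$$
Define the $n\times n$ matrix $V_\theta$ by $V_\theta h=\operatorname{diag}\Omega_\theta(\operatorname{Diag}h)$. Then
$$h^\top V_\theta h=\sum_{k,l}\Omega_\theta(k,l)\big(u_k^\top(\operatorname{Diag}h)u_l\big)^2.\tag{14}$$
The matrix $V_1$ is the Hessian, at its minimizer, of the dual function $\frac12\|(H-\operatorname{Diag}y)_+\|_F^2+\tau\mathbf 1^\top y$; see [5].

The lower bound on $V_\theta$ rests on the next lemma. Its proof uses the standard device of splitting a unit vector into a flat part and a sparse part.

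**Lemma 4.1** For fixed $\kappa\in(0,\frac12]$, we have $R\circ G_\kappa\succeq(m_\kappa-o(1))I$.

*Proof.* Put $G^\circ=G_\kappa-m_\kappa I$ and $B=R\circ G^\circ$, so that $R\circ G_\kappa=m_\kappa I+B$. Let $\Xi$ be defined by (11), (13) and
$$\lambda_1(H)\le2+\kappa/2,\qquad\max_{i,j}|G^\circ_{ij}|\le n^{-0.48}.$$
This set is permutation invariant and contains $H$ w.h.p. Entrywise multiplication by a correlation matrix does not increase the spectral norm, so $\|B\|\le K$ on $\Xi$. For two points of $\Xi$,
$$\Delta B=\Delta R\circ G^\circ+R'\circ\Delta G_\kappa,\qquad\|\Delta G_\kappa\|_F\le K\|\Delta H\|_F.\tag{15}$$

*Means.* On $\Xi$ we have $|B_{ii}|\le n^{-0.48}$ and $(B^2)_{ii}\le n^{-0.96}\|R\|=o(1)$. The matrices $\mathbb E[B1_\Xi]$ and $\mathbb E[B^21_\Xi]$ are permutation invariant and bounded in norm. Hence both have the form
$$o(1)\,I+O(1/n)\,\mathbf 1\mathbf 1^\top.\tag{16}$$
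By (7) and (11), $\langle R,H\rangle/n\ge\frac1n\sum_iy_i=2-o(1)$. Since $R/n$ is positive semidefinite with trace one, Jensen's inequality gives
$$\frac{\mathbf 1^\top B\mathbf 1}n=\frac{\langle R,G_\kappa\rangle}n-m_\kappa\ge\frac1{\kappa+o(1)}-1\ge0\quad\text{on }\Xi.$$
Together with (16), this shows that $\mathbb E[B1_\Xi]\succeq-o(1)I$.

*Flat vectors.* Fix $\eta\in(0,1)$. Let $\|h\|\le1$ and $\max_ih_i^2\le n^{-0.9}$, and put $D=\operatorname{Diag}h$. By (15),
$$h^\top\Delta B\,h=\langle\Delta R,DG^\circ D\rangle+\langle DR'D,\Delta G_\kappa\rangle.$$
By (10) and (13), the first term has modulus at most $K\tau^{-1}n^{0.35}n^{-0.9}\|\Delta H\|_F$. In the second term, $\|DR'D\|_F\le n^{-0.9}\sqrt{n\|R'\|}\le Kn^{-0.25}$. So $h^\top Bh$ is $Kn^{-0.05}$-Lipschitz on $\Xi$, and Lemma 2.3 gives
$$\mathbb P(H\in\Xi,\ h^\top Bh<-2\eta)\le2\exp(-c\eta^2n^{1.1}).$$
The flat vectors contain an $\eta$-net of size at most $(3/\eta)^n$. Hence w.h.p. $h^\top Bh\ge-K\eta$ for all flat $h$.

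*Sparse vectors.* Let $\|z\|\le1$, where $z$ has at most $n^{0.9}$ nonzero entries. Then $(\mathbf 1^\top z)^2\le n^{0.9}$, so (16) gives $\mathbb E[\|Bz\|^21_\Xi]=o(1)$, uniformly in $z$. By (9) and (15), $\|Bz\|$ is $Kn^{0.02}$-Lipschitz on $\Xi$. Therefore
$$\mathbb P(H\in\Xi,\ \|Bz\|>2\eta)\le2\exp(-c\eta^2n^{0.96}).$$
The sparse vectors contain an $\eta$-net of size at most $(3n/\eta)^{n^{0.9}}$. Hence w.h.p. $\|Bz\|\le K\eta$ for all sparse $z$.

Every unit vector is a sum $h+z$ of a flat and a sparse vector, where $z$ collects the entries whose squares exceed $n^{-0.9}$. Then $(h+z)^\top B(h+z)\ge h^\top Bh-3\|Bz\|\ge-K\eta$, with $K$ independent of $\eta$. $\square$

**Theorem 4.1** Uniformly for $\theta$ in any compact subset of $(0,\infty)$,
$$\lambda_{\min}(V_\theta)=(2+o(1))\,\tau .$$

*Proof.* By (14), $V_\theta$ is nonincreasing in $\theta$, so it suffices to treat a fixed $\theta$.

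Put $s=(2\theta+1)\|Z\|=o(1)$. In each of the three cases of the definition,
$$\Omega_\theta(k,l)\ge\frac{(\mu_k)_+}{s-\mu_l}+\frac{(\mu_l)_+}{s-\mu_k}.$$
By (14), this gives $V_\theta\succeq2Z\circ(sI-M)^{-1}$. For fixed $\kappa$, (11) implies $(sI-M)^{-1}\succeq G_\kappa$. The Schur product theorem and Lemma 4.1 yield $V_\theta\succeq2\tau(m_\kappa-o(1))I$. Letting $\kappa\downarrow0$ proves the lower bound.

For the upper bound, we use
$$\lambda_{\min}(V_\theta)\le(V_\theta)_{11}=\sum_{k,l}\Omega_\theta(k,l)\,u_k(1)^2u_l(1)^2 .$$
Fix $T>0$. By Lemma 3.3, the pairs with $\mu_k,\mu_l\ge-T\varepsilon$ contribute at most $(\Pi_T)_{11}^2/\theta=O(\varepsilon^3)=o(\tau)$. If $\mu_l<-T\varepsilon$, then
$$\Omega_\theta(k,l)\le\frac{(\mu_k)_+}{|\mu_l|}\le\Big(1+\frac2T\Big)\frac{(\mu_k)_+}{2\varepsilon-\mu_l}.$$
The remaining pairs thus contribute at most
$$2(1+2/T)\,Z_{11}\big((2\varepsilon I-M)^{-1}\big)_{11}=(2+4/T+o(1))\tau .$$
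Letting $T\to\infty$ completes the proof. $\square$

### 4.2 The convergence factor and the choice of the penalty

We apply (2) to the formulation (4) with
$$P_1=P_2=pI,\qquad P_3=qI,\qquad p=p_0+p_1\rho .$$
The numbers $\gamma\in(0,2)$, $p_0,q,\rho_0>0$ and $p_1\ge0$ are fixed. The penalty $\rho\ge\rho_0$ may depend on $n$. The experiments in [1] use $p_0=q=\frac12$ and $p_1=0$, while $p_1\ge1$ ensures the hypothesis $\mathcal G_1\succ0$ of [1].

A starting point is *balanced* if $X_1^0=X_2^0$ and $\Lambda^0=(0,Y^0,Y^0)$, with all matrices symmetric. The zero starting point is an example. The scheme preserves this property. With $X=X_1=X_2$, $W=X_3$ and $\alpha=1+2\rho+p$, it becomes
$$\begin{cases}
X^{k+1}=\alpha^{-1}\big(C+Y^k+\rho W^k+(p+\rho)X^k\big)_+,\\
W^{k+1}=\operatorname{clip}\Big(\dfrac{C-2Y^k+2\rho(\gamma X^{k+1}+(1-\gamma)W^k)+qW^k}{1+2\rho+q}\Big),\\
Y^{k+1}=Y^k-\rho\big(\gamma X^{k+1}+(1-\gamma)W^k-W^{k+1}\big),
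\end{cases}\tag{17}$$
where $\operatorname{clip}$ projects each entry onto $[-b,b]$.

This is the two-block L-GADMM for the objective $\|X-C\|_F^2+\frac12\|W-C\|_F^2$ and the constraint $X=W$. Its penalty is $2\rho$, its multiplier is $2Y$, and its proximal matrices $2(p+\rho)I$ and $qI$ are positive definite. Hence $w^k=(X^k,W^k,Y^k)$ converges to a KKT point $w^*$ from every starting point ([1, Theorem 3.1] with $m=2$; see also [3]). We define the convergence factor
$$\chi=\sup_{w^0}\ \limsup_{k\to\infty}\|w^k-w^*\|^{1/k}.$$

From now on we work on the event that Lemma 2.1(II), Lemma 3.2 and Theorem 3.1 hold and $V_1\succ0$. Let $\mathcal T$ be the space of symmetric matrices whose $(k,l)$ entry in the basis $(u_k)$ vanishes when $\mu_k,\mu_l<0$. Let $P_{\mathcal T}$ be the orthogonal projector onto it. Let $\Gamma\succeq0$ act on $\mathcal T$ with kernel $0$ for $\mu_k,\mu_l>0$ and $|\mu_l|/\mu_k$ for $\mu_k>0>\mu_l$. Then $\Omega_\theta=(\Gamma+\theta)^{-1}P_{\mathcal T}$. We extend these operators to complex matrices by linearity.

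For $\zeta\in\mathbb C\setminus\{0,1\}$, put
$$\delta=1-\frac1\zeta,\qquad f=\frac\gamma\delta+1-\gamma,\qquad\varphi=\frac{1+q\delta}2,$$
$$a=1+(p+\rho)\delta+\rho\,\frac{\rho+f\varphi}{\rho f+\varphi},\qquad d=1+(p+\rho)\delta+\rho f.$$

**Lemma 4.2** The point $w^*$ is unique. The map (17) is differentiable there, and $1$ is not an eigenvalue of its derivative $J$. If $\zeta\notin\{0,1\}$ and $\rho f+\varphi\ne0$, then $\zeta$ is an eigenvalue of $J$ if and only if some nonzero $X\in\mathcal T$ satisfies
$$\big(\tfrac32\Gamma+a\big)X=(a-d)\,P_{\mathcal T}\operatorname{Diag}(\operatorname{diag}X).\tag{18}$$

*Proof.* At a KKT point, $X=W=X^*$. The matrix $S_1=X^*-C-Y$ is positive semidefinite with $S_1X^*=0$. The matrix $N=C-2Y-X^*$ is normal to the box, hence diagonal by Theorem 3.1(III). Eliminating $Y$ gives $C-X^*=\frac13N-\frac23S_1$. By (12) and the uniqueness in (6), $S_1=\frac32\sigma\sqrt n\,S$ and $N_{ii}>0$ for all $i$. In particular, $Y$ is unique.

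It follows that the derivative of the clipping at $w^*$ deletes the diagonal. The argument of $(\cdot)_+$ at $w^*$ is the nonsingular matrix $\sigma\sqrt n(\alpha Z-\frac32S)$. By the divided difference formula for matrix functions, the derivative of $\alpha^{-1}(\cdot)_+$ there is $(\frac32\Gamma+\alpha)^{-1}P_{\mathcal T}$.

For $\zeta\ne0$, the equation $J(X,W,Y)=\zeta(X,W,Y)$ therefore says that $X\in\mathcal T$, $\operatorname{diag}W=0$, and
$$\begin{aligned}
\big(\tfrac32\Gamma+1+\rho+(p+\rho)\delta\big)X&=(1-\delta)P_{\mathcal T}(Y+\rho W),\\
Y_{ij}&=-\varphi W_{ij}\qquad(i\ne j),\\
\delta Y&=-\rho\gamma X+\rho\big(\gamma+(1-\gamma)\delta\big)W.
\end{aligned}\tag{19}$$

If $\zeta=1$, then $\delta=0$. In this case $X=W$ has zero diagonal, and $\frac32(\Gamma+1)X=P_{\mathcal T}\operatorname{Diag}(\operatorname{diag}Y)$. Taking the inner product with $X$ gives $X=0$. Then $V_1\operatorname{diag}Y=0$, so $Y=0$.

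If $\zeta\ne1$, the last two lines of (19) determine $W$ and $Y$ from $X$:
$$Y_{ii}=-\frac{\rho\gamma}\delta X_{ii},\qquad W_{ij}=\frac{\rho\gamma X_{ij}}{\delta(\rho f+\varphi)},\qquad Y_{ij}=-\varphi W_{ij}\quad(i\ne j).$$
Since $(1-\delta)\gamma/\delta=f-1$, substitution turns the first line of (19) into (18). $\square$

Normalize $\|X\|_F=1$ in (18) and take the Hermitian inner product with $X$. With $t=\|\operatorname{diag}X\|^2\in[0,1]$, we get
$$(1-t)a+td=-\tfrac32\langle X,\Gamma X\rangle\le0.\tag{20}$$

**Lemma 4.3** Let $\zeta\ne0$ be an eigenvalue of $J$, and put $u=|\zeta|^{-2}-1$. Then
$$u>\min\{1,(2-\gamma)/\gamma\}\,|\delta|^2 .$$
Consequently the spectral radius of $J$ is less than one and equals $\chi$.

*Proof.* From $|1-\delta|^2=1+u$ we obtain
$$\operatorname{Re}\delta=\frac{|\delta|^2-u}2,\qquad\operatorname{Re}f=1-\frac\gamma2-\frac{\gamma u}{2|\delta|^2}.\tag{21}$$
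Suppose the inequality fails. Then $\operatorname{Re}\delta\ge0$, $\operatorname{Re}f\ge0$ and $\operatorname{Re}\varphi>0$. Hence $\rho f+\varphi\ne0$, and
$$\operatorname{Re}\big[(\rho+f\varphi)\overline{(\rho f+\varphi)}\big]=(\rho^2+|\varphi|^2)\operatorname{Re}f+\rho(1+|f|^2)\operatorname{Re}\varphi>0 .$$
So $\operatorname{Re}a\ge1$ and $\operatorname{Re}d\ge1$, which contradicts (20).

The last assertion follows from the linear convergence theorem [14, 10.1.4]. It states that if a map is differentiable at a fixed point, with derivative of spectral radius below one, then this radius is the root convergence factor of the iteration. $\square$

**Theorem 4.2** Put
$$\beta=1+p_1+\frac1\gamma,\qquad g_1=\frac{4\gamma\rho\tau}3,\qquad g_2=\frac3{4\beta\rho}.$$
Uniformly in $\rho\ge\rho_0$,
$$(1-o(1))\min\{g_1,g_2\}\le1-\chi\le(1+o(1))\min\{g_1,2g_2\}.\tag{22}$$
In particular, for $\rho_0\le\rho\le\rho_*:=3/(4\sqrt{\beta\gamma\tau})\asymp n^{1/4}$,
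$$\chi=1-(1+o(1))\frac{4\gamma\rho\,b}{3\sigma\sqrt n}.\tag{23}$$
At $\rho=\rho_*$ the gap $1-\chi$ is $(1+o(1))\sqrt{\gamma\tau/\beta}$. No $\rho\ge\rho_0$ gives more than $\sqrt2+o(1)$ times this gap.

*Proof.* *Expansions.* We can write
$$a=\rho\Big((1+p_1)\delta+\frac1f\Big)+A(\delta),\qquad A(\delta)=1+p_0\delta+\frac{\varphi(1-f^{-2})}{1+\varphi/(\rho f)},\tag{24}$$
where $1/f=\delta/(\gamma+(1-\gamma)\delta)$. On a fixed disc around $0$, the function $A$ is analytic, real on the real axis, and bounded uniformly in $\rho\ge\rho_0$. Also $A(0)=\frac32$. For small $\delta\ne0$ we therefore have $\rho f+\varphi\ne0$ and
$$a=\tfrac32+\beta\rho\delta+O(|\delta|+\rho|\delta|^2),\qquad a-d=-\frac{\rho\gamma}\delta\big(1+O(|\delta|)\big),\tag{25}$$
$$\operatorname{Im}a=\big(\beta\rho+O(1+\rho|\delta|)\big)\operatorname{Im}\delta,\qquad\operatorname{Im}d=\Big(p+\rho-\frac{\rho\gamma}{|\delta|^2}\Big)\operatorname{Im}\delta.\tag{26}$$
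If $\delta$ is small and real and $a>0$, then (18) reads $X=\frac23(a-d)\,\Omega_{2a/3}(\operatorname{Diag}h)$ with $h=\operatorname{diag}X$. In that case,
$$\zeta\text{ is an eigenvalue of }J\iff\frac3{2(a-d)}\text{ is an eigenvalue of }V_{2a/3}.\tag{27}$$

*Lower bound.* Fix $\eta\in(0,1)$, and suppose that a nonzero eigenvalue has $u\le2(1-\eta)\min\{g_1,g_2\}$. Since $g_1g_2=\gamma\tau/\beta$, we have $u=o(1)$. Also $\beta\rho u\le\frac32$, and $\delta=o(1)$ by Lemma 4.3.

If $\delta$ is real, then $\delta=-(1+o(1))u/2$, and (25) gives $a\in[\frac12,2]$. By (25), (27) and Theorem 4.1,
$$\frac{3|\delta|}{2\rho\gamma}\ge(2-o(1))\tau .$$
Thus $u\ge(2-o(1))g_1$, a contradiction.

If $\delta$ is not real, we take imaginary parts in (20). By (26),
$$\frac{t\rho\gamma}{|\delta|^2}\le(1+o(1))\beta\rho+O(1),$$
and in particular $t=o(1)$. By (21), we have $\operatorname{Re}\delta\ge-u/2$ and $\operatorname{Re}f\ge-\gamma u/(2|\delta|^2)$. The latter gives $\operatorname{Re}(1/f)\ge-(1+o(1))u/(2\gamma)$. Using (24), we find
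$$\operatorname{Re}a\ge\tfrac32-\tfrac12\beta\rho u-o(1),\qquad t\operatorname{Re}d\ge-\tfrac12\beta\rho u-o(1).$$
The real part of (20) now gives $\beta\rho u\ge\frac32-o(1)$. Thus $u\ge(2-o(1))g_2$, again a contradiction.

Since $|\zeta|=(1+u)^{-1/2}$ and $\eta$ is arbitrary, the lower bound in (22) follows.

*Upper bound.* Fix $\eta\in(0,1)$. Suppose first that $(1+2\eta)g_1\le2g_2$, and let $\delta=-sg_1$ with $|s-1|\le\eta$. Then $\delta=o(1)$ and $\rho|\delta|=O(1)$. By (25),
$$a=\frac32\Big(1-\frac{sg_1}{2g_2}\Big)+o(1),$$
which stays in a fixed compact subset of $(0,\infty)$. By Theorem 4.1,
$$\lambda_{\min}(V_{2a/3})-\frac3{2(a-d)}=2\tau\,(1-s+o(1)).$$
The left side is continuous in $s$ and changes sign. By (27), a zero of it gives an eigenvalue $\zeta\in(0,1)$ with $1-\zeta\le|\delta|\le(1+\eta)g_1$.

Suppose now that $(1+2\eta)g_1>2g_2$. Then $g_2=o(1)$. By (25), $a$ vanishes at some real $\delta=-(2+o(1))g_2$. By Theorem 3.1, $r=\operatorname{rank}Z$ satisfies $r(r+1)/2>n$. Hence there is a nonzero symmetric matrix $X=\Pi X\Pi$ with zero diagonal. It satisfies $\Gamma X=0$, so it solves (18). Therefore $1-\chi\le(2+o(1))g_2$.

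In both cases $1-\chi\le(1+3\eta)\min\{g_1,2g_2\}$, which proves (22). The remaining assertions follow because $g_1=g_2$ at $\rho_*$, and because $\min\{g_1,2g_2\}\le\sqrt{2g_1g_2}$ for every $\rho$. $\square$

*Remark 4.1* The argument of $(\cdot)_+$ in (17) converges to a nonsingular matrix. Hence $\operatorname{rank}X^k=\operatorname{rank}X^*$ for all large $k$, and each projection eventually involves only $\Theta(n^{7/10})$ positive eigenpairs.

## 5. Comparison with the numerical experiments

We report no new computations. For the data of [1], the theorems give the leading terms
$$\operatorname{rank}X^*\approx0.40\,n^{7/10},\qquad1-\chi\approx0.33\,\gamma\rho/\sqrt n,$$
and $\rho_*\approx0.89\,n^{1/4}$ when $\gamma=1.9$.

Formula (23) suggests that, at a fixed penalty, the iteration count $k$ is roughly proportional to $\sqrt n/\gamma$. The counts in Table 1 of [1] give the following values.

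| $n$ | $k$ for $\gamma=1$ | $\gamma k/\sqrt n$ | $k$ for $\gamma=1.9$ | $\gamma k/\sqrt n$ |
|---|---|---|---|---|
| 100 | 234 | 23.4 | 110 | 20.9 |
| 300 | 369 | 21.3 | 196 | 21.5 |
| 500 | 428 | 19.1 | 222 | 18.9 |

These values are consistent with the predicted scaling, but they do not test the constant in (23). The counts depend on the stopping rule and the starting point. Moreover, the explicit update (64) in [1] uses $X_1^{k+1}$ where (2) uses $X_1^k$.

## 6. Conclusions

Calibrating a random symmetric matrix produces a matrix of rank asymptotic to a constant times $n^{7/10}$. Within the class considered, the constant depends on the entry distribution only through its variance. From balanced starting points and at a fixed penalty, the gap of the L-GADMM is to leading order proportional to $\gamma\rho/\sqrt n$ and independent of the proximal parameters. A penalty of order $n^{1/4}$ raises the gap to order $n^{-1/4}$. We have not closed the factor $2$ in (22) for penalties above $\rho_*$, and we make no claim about unbalanced starting points.
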